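# The Values of Quantitative Refinement Metrics for Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Prabhu defined three refinement distances between timed systems, which measure the maximal, the eventual maximal and the long-run average mismatch between global event times. Their algorithms concern simulation distances, which only bound these from above. We determine exactly which real numbers are refinement distances between timed automata with rational constants and bounded clocks. A nonnegative real is a maximal refinement distance if and only if its Dedekind cut is decidable in space $2^{O(n)}$. In particular, $\pi$ and all nonnegative algebraic numbers occur. The finite values of each of the other two distances are exactly the nonnegative reals whose cut is $\Sigma^1_1$. These two distances cannot be approximated by any algorithm, even for automata with one clock. We also prove that finiteness of each of the three distances is undecidable, which answers a question of Rosenmann.

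## 1 Introduction

An implementation of a real-time system seldom meets the timing of its specification exactly. A refinement distance measures the discrepancy: each trace of the implementation is matched with a closest trace of the specification, and the worst case is taken. Chatterjee and Prabhu [CP13] define three such distances by comparing the global times of corresponding events. The *maximal* distance takes the largest mismatch, the *eventual maximal* distance ignores transients, and the *average* distance takes the long-run mean.

Since timed trace inclusion is undecidable [AD94], the algorithms of [CP13] approximate the values of simulation games instead. This leaves open what can be computed about the refinement distances themselves, and what form an exact answer could have. Optimal delays in a timed automaton are rational, and one might expect the same here. Two examples show mechanisms that a single automaton does not have.

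**Example 1 (Small Distances).** Let $A$ take $n+1$ steps at arbitrary times in $[1,2]$. Let $B$ take $n+1$ steps at arbitrary times in $[0,3]$, of which two consecutive ones must coincide. Afterwards both step at times $4,5,6,\dots$, and all observations are equal. The best match merges the two closest events of $A$ at their midpoint. The worst trace of $A$ therefore spaces its events evenly, and the maximal distance is $1/(2n)$. Nondeterminism in $B$ has imposed a whole chain of inequalities on $A$, each involving the distance. ∎

**Example 2 (Global Time as a Counter).** Let every delay of $A$ be $2$, and let $B$ have delays $1$, $2$ and $3$. The difference of the global times is an integer counter, which $B$ can increment and decrement. Neither automaton can test it, but the eventual distance detects whether it settles at zero. ∎

**Our Contributions.** The *cut* of a real $v$ is the set of rationals below $v$. For timed automata with rational constants and bounded clocks we prove the following.

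⋆ The finite maximal refinement distances are exactly the nonnegative reals whose cut is decidable in space $2^{O(n)}$ on $n$-bit inputs (Theorem 2). The upper bound comes from an exponential-space algorithm that, given a rational $r>0$, returns a true statement among "the distance is at most $r$" and "the distance is at least $r$" (Theorem 1).

⋆ For each of the three distances, it is undecidable whether the distance is finite (Theorem 3).

⋆ The finite eventual maximal distances, and the finite average distances, are exactly the nonnegative reals with a $\Sigma^1_1$ cut. Neither distance can be approximated (Theorem 4).

The undecidability and inapproximability results hold already for finite graphs with a fixed delay on each edge, where trace inclusion is decidable.

The main work is the construction for Theorem 2. The usual encodings of computations in timed words depend on exact equalities between delays. They fail here, because the specification may move every event by as much as the distance. Our implementation traces therefore carry their own measuring devices, built from the continued fraction convergents of the target number. Each device is used to verify the next, finer one. Convergents from below give devices that can be used directly. Convergents from above give devices with blind spots, and we overcome these by forcing the trace to enumerate arrangements of points until a usable one appears.

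**Related Work.** Maximal timing mismatch was studied by Henzinger, Majumdar and Prabhu [HMP05], who approximate its branching-time version. Chatterjee, Ibsen-Jensen and Majumdar [CIM14] consider a closely related edit distance on finite timed words. They show that its exact computation is undecidable, and that comparison with a threshold up to a positive gap is EXPSPACE-complete. Theorem 1 uses the same kind of rounding, together with digitization [HMP92], and needs no gap.

Rosenmann [Ros19] studies the maximal distance on finite words, and leaves open whether its finiteness is decidable. Theorem 3 also holds in that setting. Theorem 5.3 of [Ros19] asserts that the distance is a half-integer or infinite when the constants are integers. Example 1 shows that this can fail when the specification has several paths for one untimed word.

Several of our tools are borrowed. Data values serve as addresses of tape cells in [AD94, NSV04], and verifying each yardstick with a shorter one goes back to Stockmeyer [Sto74]. Weights are used to detect errors of counter machines in [DDG+10, ABK11]. A boundedness problem for one-counter nets, related to Theorem 3, is shown undecidable in [ABHT20]. Our characterizations are in the spirit of Hochman and Meyerovitch's theorem on entropies of tiling systems [HM10].

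## 2 Timed Automata and Refinement Distances

In this section we fix the model and recall the facts we use.

**Timed Automata.** A timed automaton [AD94] has finitely many locations, each carrying an observation, and a finite nonempty set of clocks. Guards and invariants compare clocks with rational constants, and edges may reset clocks. A *step* is a delay followed by an edge. Runs start in the initial location with all clocks zero. As in [CP13], we assume that the invariants bound all clocks, that runs cannot get stuck, and that some run is time-divergent.

The *trace* of an infinite run consists of its observations and the global times $t=(t_1,t_2,\dots)$ of its steps. It is *divergent* if $t_i\to\infty$. A *fixed-delay automaton* has one clock, which is reset on every edge and tested there for equality with a constant.

**Refinement Distances.** For traces $t,s$ with the same observations, let
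$$D_{\max}=\sup_i|t_i-s_i|,\qquad D_{\rm ev}=\limsup_i|t_i-s_i|,\qquad D_{\rm avg}=\limsup_j\frac1j\sum_{i\le j}|t_i-s_i|.$$
All three are $\infty$ if the observations differ. For $*\in\{\max,{\rm ev},{\rm avg}\}$, the refinement distance is
$$R_*(A,B)=\sup_t\,\inf_s\,D_*(t,s),$$
where $t$ ranges over the divergent traces of $A$ and $s$ over the traces of $B$.

Multiplying all constants by a positive rational multiplies the distances by it. Every rational $v\ge0$ is a value of all three distances: let $A$ step at times $1,2,\dots$ and $B$ at times $1+v,2+v,\dots$.

In our constructions, $B$ may always move to a time-divergent sink with an observation that $A$ never shows. This prevents deadlocks and does not affect the distances.

**Region Graphs.** Suppose that the constants are integers. Add a clock for the fractional part of global time and take the region quotient [AD94; CP13, Section 6]. The result is a finite graph whose infinite paths from the initial vertex describe exactly the following data about traces:

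- the observations;
- the increments $\lfloor t_i\rfloor-\lfloor t_{i-1}\rfloor$, where $t_0=0$;
- whether each $t_i$ is an integer.

Divergence means that infinitely many increments are nonzero. The graph has exponential size. If the automaton is fixed and its constants are multiplied by $N$, the size is polynomial in $N$.

**Classes of Reals.** We say that $v$ has an *ESPACE cut* if "$p/q<v$" is decidable in space polynomial in $|p|+q$, that is, in space $2^{O(n)}$ for $n$-bit inputs. A set is $\Sigma^1_1$ if it is defined by an arithmetical formula preceded by existential quantifiers over integer sequences. Having an ESPACE cut and having a $\Sigma^1_1$ cut are both preserved by increasing affine maps with rational coefficients.

## 3 Upper Bounds by Rounding

In this section we obtain the necessary conditions on the values.

**Lemma 1.** *Let $A,B$ have integer constants and let $r$ be a positive integer. Let $P(r)$ state that for every divergent trace $t$ of $A$ there is a trace $s$ of $B$ with the same observations and*
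$$-r<\lceil s_i\rceil-\lfloor t_i\rfloor\le r\quad\text{for all } i.$$
*If $R_{\max}(A,B)<r$, then $P(r)$ holds. If $P(r)$ holds, then $R_{\max}(A,B)\le r$.*

*Proof.* For $0<\lambda<1$ put
$$\varphi(x)=\lfloor x\rfloor+\lambda(x-\lfloor x\rfloor),\qquad \psi(x)=\lceil x\rceil-\lambda(\lceil x\rceil-x).$$
Both maps are strictly increasing, fix $0$, and commute with integer translations. They preserve all comparisons of time differences with integers, so they map traces to traces. They also preserve divergence.

Suppose $R_{\max}<\rho<r$ and take $\lambda<r-\rho$. Some trace $s$ of $B$ is within $\rho$ of $\varphi(t)$. Then $|s_i-\lfloor t_i\rfloor|<r$ for all $i$, which gives $P(r)$.

If $s$ is given by $P(r)$, then $|\lceil s_i\rceil-t_i|\le r$ for all $i$. Hence $\psi(s)$ is within $r+\lambda$ of $t$. Let $\lambda\to0$. ∎

**Theorem 1.** *Given $A$, $B$ and a rational $r>0$, one can output in exponential space a true statement among "$R_{\max}(A,B)\le r$" and "$R_{\max}(A,B)\ge r$". Every finite value of $R_{\max}$ has an ESPACE cut.*

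*Proof.* Scale so that $r$ and all constants are integers. Consider a nondeterministic automaton that reads a path of the region graph of $A$ and guesses a matching path for $B$. It stores $\lfloor s_i\rfloor-\lfloor t_i\rfloor\in[-r,r]$ and checks the inequality of Lemma 1. Thus $P(r)$ is an inclusion between Büchi automata, which is decidable in space polynomial in their size [SVW87]. Answer "$\le$" if $P(r)$ holds and "$\ge$" otherwise.

For fixed $A,B$ and $r=p/q$, the space is polynomial in $p+q$. If the distance is irrational, the answer decides its cut. If it is rational, its cut is trivially in ESPACE. ∎

**Lemma 2.** *Every finite value of $R_{\rm ev}$ or $R_{\rm avg}$ has a $\Sigma^1_1$ cut.*

*Proof.* Let $R$ be one of the two distances. Multiply all constants by an integer $N$ that clears their denominators. For region paths $\pi$ of $A$ and $\pi'$ of $B$, let $c_j$ be the $j$-th mismatch of the rounded times in the eventual case, and the mean of the first $j$ such mismatches in the average case. Then $\limsup_j c_j$ is within $1$ of $N$ times the distance of the corresponding original traces.

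Hence $R(A,B)>r$ if and only if there are $N$ and a divergent path $\pi$ with this property: for every $k$, no path $\pi'$ with the same observations has $c_j\le Nr+2$ for all $j\ge k$. Indeed, the property gives $R\ge r+1/N$, and it holds for any trace at distance more than $r+3/N$ from $B$.

For fixed $k$, the excluded paths $\pi'$ are the branches of a boundedly branching tree computable from $\pi$. By König's lemma, the property is arithmetical in $\pi$. ∎

## 4 The Maximal Refinement Distance

In this section we prove the converse of the last statement of Theorem 1. We first pass from automata to words with real data.

### 4.1 Word Systems

A *letter* consists of a label from a finite set and a fixed number of *values* in $[-10,10]$. A *word system* consists of two nondeterministic finite automata that read finite words of letters.

- The *format* may compare the values of the current and the preceding letter with each other and with integers. By carrying values along in extra components, it can remember any fixed number of them.
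- The *checker* has finitely many registers, into which it can copy values. Its transitions may require conditions
$$x-y+j\le\Delta,$$
where $x,y$ are stored or current values, $j$ is an integer, and $\Delta\in(0,1)$ is a parameter. Conditions cannot be negated. The checker accepts as soon as it reaches an accepting state.

A word is *$\Delta$-valid* if the format accepts it and the checker does not. The system has *critical value* $\xi\in(0,1)$ if $\Delta$-valid words exist for every $\Delta<\xi$ and for no $\Delta>\xi$.

**Lemma 3.** *If a word system has critical value $\xi$, then $R_{\max}(A,B)=12+\xi/2$ for some timed automata $A,B$.*

*Proof.* The $i$-th step of either automaton occurs at time $50i$ plus an *offset* in $[-23,23]$. Suppose that letters have $\ell$ values and that there are $k$ registers. A letter occupies a *frame* of $1+2\ell+2k$ steps. The first step of a frame has offset $0$ and shows the label.

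Reset a different clock at each step of two consecutive frames. Guards can then compare an offset, or a difference of two offsets in the same or adjacent frames, with a constant. All clocks stay bounded.

The automaton $A$ emits each value $x$ as two steps with offset $x$. It uses offset $0$ in the last $2k$ steps, and it enforces the format. After a word accepted by the format, it may show `end` forever. At any point it may instead show `quit` forever. Both are shown at offset $0$.

The automaton $B$ chooses one of two modes. In the passive mode it uses offset $0$ and shows any observation except `end`.

In the active mode it follows a run of the checker. For each value $x$ it chooses readings $x^-,x^+\in[-11,11]$ and uses the offsets $x^--12$ and $x^++12$. A register holds both readings of a value. They are preserved as offsets of the last $2k$ steps of each frame. The condition $x-y+j\le\Delta$ is replaced by the guard $x^--y^++j\le0$. Once the checker accepts, $B$ may show any observations at offset $0$. Only then may it show `end`.

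A trace of $A$ without `end` is matched within $10$ in the passive mode. Consider a trace with `end`. If it is matched within $12+\Delta/2$, then all readings satisfy $x^-\ge x-\Delta/2$ and $x^+\le x+\Delta/2$. The guards then imply the original conditions, so the checker accepts the word. Conversely, an accepting run gives a match within $12+\Delta/2$, with the readings $x^\pm=x\pm\Delta/2$.

So $R_{\max}\le12+\Delta/2$ for all $\Delta>\xi$, and $R_{\max}\ge12+\Delta/2$ for all $\Delta<\xi$. ∎

Fix an irrational $\xi\in(0,1/30)$ with an ESPACE cut. We construct a word system with critical value $\xi$. Its checker will be a finite union of *tests*, each looking for one kind of error.

### 4.2 Walks and Marks

For a nonempty word $w\in\{0,1\}^q$ with $p$ ones, put
$$\eta(w)=p-q\xi .$$
A *walk of type $w$* consists of $q$ letters, the $k$-th of which carries the bit $w_k$ and values $x_{k-1},x_k$. The *size* of that letter is $x_k-x_{k-1}+w_k$. The walk is *exact* if all sizes equal $\xi$, and *closed* if $x_q=x_0$. The *size test* accepts if some letter of some walk has size at most $\Delta$.

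A *mark* consists of two walks, the second starting at the value $\theta$ where the first ends. We call $\theta$ its *position*. By storing data from the first and last letter of a mark, the checker obtains two conditions on any later value $x$:

- $[x<\theta]$: the last letter would have size at most $\Delta$ if its final value were $x$;
- $[x>\theta]$: the first letter would have size at most $\Delta$ if its initial value were $x$.

**Lemma 4.** *Let both walks of a mark have type $w$, and let $\eta=\eta(w)$.*

1. *Suppose that $\Delta>\xi$ and the size test does not accept. Then $[x<\theta]$ holds whenever $x\le\theta-\eta$, and $[x>\theta]$ holds whenever $x\ge\theta+\eta$.*
2. *Suppose that $\Delta<\xi$ and the walks are exact. Then $[x<\theta]$ implies $x<\theta-\eta$, and $[x>\theta]$ implies $x>\theta+\eta$.*

*Proof.* Replace the final value of the second walk by $x$. Its sizes then sum to $x-\theta+p$. In case 1 the first $q-1$ sizes are at least $\xi$, so the last is at most
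$$x-\theta+p-(q-1)\xi=\xi+(x-\theta+\eta).$$
In case 2 it equals this number. Both claims about $[x<\theta]$ follow. The claims about $[x>\theta]$ follow in the same way from the first walk. ∎

### 4.3 Names, Rows and Tables

**Handles.** A *handle* is a bounded amount of stored data that provides two conditions, $\mathsf{is}(x)$ and $\mathsf{isnot}(x)$, for $x\in[1,2]$. The checker picks up handles nondeterministically, before it reaches the values to which it applies them. Let $H$ be a family of available handles.

- $H$ *covers $n$ names* if there are $h_1,\dots,h_n\in H$ and a map $\mathrm{dec}:[1,2]\to\{1,\dots,n\}$ with the following property. For $h_i$, the condition $\mathsf{is}(x)$ holds whenever $\mathrm{dec}(x)=i$, and $\mathsf{isnot}(x)$ holds whenever $\mathrm{dec}(x)\ne i$. We then call $H$ *covering*.
- $H$ is *exact on* a finite set $Y\subseteq[1,2]$ if for each handle in $H$ there is $y\in Y$ such that $\mathsf{isnot}(y)$ fails and $\mathsf{is}$ fails on $Y\setminus\{y\}$.

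Adding handles to a covering family keeps it covering.

An *address* is a tuple of values in $[1,2]$, of fixed length, with a family of handles assigned to each coordinate. The checker *finds two values equal* if, for some handle, $\mathsf{is}$ holds on both. It *finds them different* if, for some handle, $\mathsf{is}$ holds on one and $\mathsf{isnot}$ on the other. Two addresses are found equal if all coordinates are, and different if some coordinate is.

With covering families, the true relation between the decoded addresses can always be found. With exact families and coordinates in the sets $Y$, only the true relation can be found.

**Rows.** A *row* is a nonempty factor delimited by labels. Each of its letters carries an address and, as part of its label, a symbol. Two rows are *misaligned* if one of the following occurs:

- their first addresses are found different;
- two letters, one in each row, have addresses found equal, and exactly one of them is last in its row;
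- two such letters have addresses found equal, and their successors have addresses found different.

The *copy test* for two rows accepts if they are misaligned, or if two letters, one in each row, have addresses found equal but different symbols.

Let $K$ be decided by a deterministic one-tape machine in polynomial space. A *certificate for $\sigma\in K$* is a sequence of rows, each spelling a configuration. The first is the initial configuration on $\sigma$, padded with blanks, and the last is accepting. The format enforces this shape. The certificate is *genuine* if the rows have equal length and form a computation.

The *certificate test* accepts if two consecutive rows are misaligned. It also accepts if two letters in consecutive rows have addresses found equal, and the later symbol is not the one that the machine determines from the earlier symbol and its neighbours. Both tests need only a bounded number of handles.

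**Lemma 5.**

1. *Suppose that the families are covering. If the copy test does not accept, the two rows spell the same word. If the certificate test does not accept, the certificate is genuine.*
2. *Suppose that the families are exact, and that the $i$-th letter of every row has the $i$-th address in a fixed repetition-free list of addresses over the sets $Y$. Then the copy test does not accept rows spelling the same word, and the certificate test does not accept a genuine certificate.*

*Proof.* In case 1, induction on the position shows that rows which are not misaligned have the same length and the same decoded addresses. So letters at the same position have addresses found equal, and their symbols are checked. In case 2, addresses are found equal only at equal positions, and different only at different positions. ∎

**Tables.** A *table* is a sequence of marks with positions $1=\theta_0\le\theta_1\le\dots\le\theta_m=2$. Its $i$-th handle, for $1\le i\le m$, is given by
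$$\mathsf{is}(x)=[x>\theta_{i-1}]\wedge[x<\theta_i],\qquad \mathsf{isnot}(x)=[x<\theta_{i-1}]\vee[x>\theta_i].$$

**Lemma 6.** *Let all walks of a table have type $w$, with $\eta(w)<0$.*

1. *If $\Delta>\xi$ and the size test does not accept, the handles of the table are covering.*
2. *Suppose that $\Delta<\xi$, the walks are exact, $\theta_i=1+i/m$, and $|\eta(w)|\le1/(2m)$. Then the handles are exact on the $m$ midpoints of the intervals $[\theta_{i-1},\theta_i]$.*

*Proof.* In case 1, Lemma 4 shows that $[x<\theta]$ holds for all $x\le\theta$, and $[x>\theta]$ for all $x\ge\theta$. Let $\mathrm{dec}(x)$ be the least $i\ge1$ with $x\le\theta_i$.

In case 2, $[x<\theta_i]$ implies $x<\theta_i+1/(2m)$. For a midpoint $x$ this means $x<\theta_i$. The other condition is symmetric. ∎

### 4.4 Obtaining Names from Upper Approximations

Tables need good approximations to $\xi$ from below. If $\xi$ lies just under a rational, the next good lower approximation may be far too long to verify with the current table. We must then use types with $\eta(w)>0$. Their marks have a blind spot: near $\theta$, both conditions may fail. We now show how to obtain a covering family from such marks.

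A *grid* is a sequence of marks with nondecreasing positions, the first equal to $0$ and the last at least $3$. Each mark after the first must end at the position of its predecessor. Labels, enforced by the format, tell which positions lie in $[1,2]$.

The grid is followed by a sequence of *nodes*, and then by a delimiter. A node is a letter with values $(a,b,c)$. Each node is followed by a factor called its *block*, specified in Section 4.5. The intended meaning of a node is that $b$ is the only name in the interval $(a,c)$.

**The Extension Test.** The checker picks three marks of the grid, in order, with positions $\alpha,\beta,\gamma$ and $\beta\in[1,2]$. It starts either before the first node, or just after a node $(a,b,c)$ satisfying $[b<\alpha]$ and $[c<\beta]$. It then reads the subsequent nodes $(a',b',c')$, skipping their blocks.

- It may accept at a node satisfying $[b'<\beta]$, or at the delimiter.
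- It may move past a node only if one of the following six conditions holds:
$$[a'<\alpha],\quad[a'>\alpha],\quad[b'<\beta],\quad[b'>\beta],\quad[c'<\gamma],\quad[c'>\gamma].$$

**Node Handles.** A handle for a given block consists of four marks of the grid, with positions $\alpha',\beta^-,\beta^+,\gamma'$. It is available if some node $(a,b,c)$ before the block satisfies
$$[a<\alpha'],\quad[b>\beta^-],\quad[b<\beta^+],\quad[c>\gamma'],$$
and every later node $(a',b',c')$ before the block satisfies $[b'>\beta^+]$. Its conditions are
$$\mathsf{is}(x)=[x>\alpha']\wedge[x<\gamma'],\qquad\mathsf{isnot}(x)=[x<\beta^-]\vee[x>\beta^+].$$

**Lemma 7.** *Let $\Delta>\xi$, and let all walks of the grid have type $w$, with $\eta=\eta(w)<1/30$. Suppose that neither the size test nor the extension test accepts. Then $\eta>0$, and the node handles of some block cover $n>1/(60\eta)$ names.*

*Proof.* Let $\theta\le\theta'$ be consecutive positions. A walk of type $w$ leads from $\theta'$ to $\theta$, so $\theta-\theta'+p>q\xi$. Thus $\theta'-\theta<\eta$. It follows that $\eta>0$, and that every closed interval of length $\eta$ in $[0,3]$ contains a position.

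Put $n=\lfloor1/(30\eta)\rfloor$ and $u=1/n$. Then $n>1/(60\eta)$ and $30\eta\le u\le1$. For $1\le i\le n$ let $z_i=1+(i-\frac12)u$. Choose positions $\alpha_i,\beta_i,\gamma_i$ within $\eta$ of
$$z_i-\tfrac23u,\qquad z_i,\qquad z_i+\tfrac23u,$$
respectively. Then $\alpha_i<\beta_i<\gamma_i$ and $\beta_i\in[1,2]$.

We find successive nodes $\nu_i=(a_i,b_i,c_i)$ with two properties.

(i) The coordinates of $\nu_i$ are within $\eta$ of $\alpha_i,\beta_i,\gamma_i$.

(ii) Every node after $\nu_{i-1}$, up to and including $\nu_i$, has middle value greater than $z_i-2\eta$.

Run the extension test with $\alpha_i,\beta_i,\gamma_i$. Start it at the beginning if $i=1$, and after $\nu_{i-1}$ otherwise. The latter is allowed by Lemma 4, because (i) gives
$$b_{i-1}\le z_i-u+2\eta\le\alpha_i-\eta,\qquad c_{i-1}\le z_i-\tfrac13u+2\eta\le\beta_i-\eta.$$
Let the checker advance as far as it can. It cannot reach the delimiter, so it stops at a node $\nu_i$ where all six conditions fail. By Lemma 4 this gives (i). No node on the way satisfies $[b'<\beta_i]$, so each has $b'>\beta_i-\eta$. This gives (ii).

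Consider the block of $\nu_n$. For each $i$, choose positions
$$\alpha'\in[a_i+\eta,\,a_i+2\eta],\qquad\gamma'\in[c_i-2\eta,\,c_i-\eta],$$
$$\beta^-\in[b_i-2\eta,\,b_i-\eta],\qquad\beta^+\in[b_i+\eta,\,b_i+2\eta].$$
The four conditions at $\nu_i$ hold by Lemma 4. By (ii), each later node up to $\nu_n$ has
$$b'>z_i+u-2\eta\ge z_i+5\eta\ge\beta^++\eta.$$
So these marks form an available handle $h_i$.

Its condition $\mathsf{is}(x)$ holds when $|x-z_i|\le\frac23u-5\eta$, and hence when $|x-z_i|\le u/2$. Its condition $\mathsf{isnot}(x)$ holds when $|x-z_i|\ge5\eta$, and hence when $|x-z_i|\ge u/2$. Let $\mathrm{dec}(x)$ be the index of a nearest $z_i$. ∎

**Lemma 8.** *Let $\Delta<\xi$, and let the grid consist of exact walks of type $w$, with $0<\eta(w)<1/30$. There is a sequence of nodes such that the extension test does not accept, and the node handles of each block are exact on some nonempty set.*

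*Proof.* The positions are consecutive multiples of $\eta(w)$. By Lemma 4, each bracketed condition implies the strict inequality written in it.

A *triple* is a sequence $a<b<c$ of positions with $b\in[1,2]$. A triple $(a',b',c')$ *may follow* $(a,b,c)$ if $b<a'$ and $c<b'$. Consider the nonempty chains of triples in which each may follow the previous one. Ordered by extension, they form a finite forest. Traverse it in preorder, taking roots and siblings in nonincreasing order of the last middle value. For each chain, write its last triple as a node.

Suppose that the extension test starts with $\alpha,\beta,\gamma$. Then $(\alpha,\beta,\gamma)$ occurs as a child of the starting node, or as a root if the test starts at the beginning. Every node from the start up to and including this occurrence has $b'\ge\beta$, so the test cannot accept there. Nor can it move past this occurrence.

Now consider the block of a chain $(a_i,b_i,c_i)_{i\le n}$, and let $Y=\{b_1,\dots,b_n\}$. Suppose that a node $\nu$ provides a handle for this block. All later nodes before the block then have a larger middle value than $\nu$. But the first node after the subtree of $\nu$ is a later sibling of $\nu$ or of one of its ancestors (roots count as siblings), so its middle value is not larger. Hence the block lies within the subtree of $\nu$, and $\nu=(a_i,b_i,c_i)$ for some $i$.

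For this handle, $\mathsf{isnot}(b_i)$ fails because $\beta^-<b_i<\beta^+$. Also, $\mathsf{is}(x)$ implies $a_i<x<c_i$, and $b_i$ is the only element of $Y$ in that interval. ∎

### 4.5 The Word System and the Main Result

Since $\xi$ has an ESPACE cut, the following languages are decidable in polynomial space:
$$K_1=\{w:\eta(w)<\tfrac1{30}\},\qquad K_2=\{w\#1^{n}:n\ge1,\ \eta(w)<\tfrac1{60n}\},\qquad K_3=\{w:\eta(w)<0\}.$$

**The Format.** A word begins with a table whose walks have the one-letter type $0$. This is followed by one or more *stages*, the last of which is labelled final. A stage consists of a certificate for some $w\in K_1$, a grid, and a sequence of nodes with their blocks. There are two kinds of blocks.

- An *excuse* is a certificate for some $\bar w\#1^{n'}\in K_2$. Each of the last $n'$ letters of its input carries a *listed value* in $[1,2]$.
- A *report* is a certificate for some $w'\in K_3$, followed by a table. In the final stage the table is replaced by one closed walk.

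An excuse claims that the block has too few names to verify the next lower approximation of $\xi$.

**The Checker.** Let $d$ be a constant, fixed below. A *short address* has $d$ coordinates. They use the handles of all tables in the preceding stage, or of the initial table in the first stage. A *long address* has $d$ further coordinates, which use the node handles of the current block. Letters have a separate address field for each kind of test. The checker is the union of the following tests, applied in any stage.

1. The size test, which also applies to the initial table.
2. With short addresses: the certificate test for $w$, and the copy tests between $w$ and each walk of the grid and between $w$ and the word $\bar w$ of each excuse.
3. The extension test.
4. With long addresses, within a block: the certificate test and, in a report, the copy test between $w'$ and each walk.
5. In an excuse: accept if, for some node handle, $\mathsf{isnot}$ holds on all listed values.

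**Lemma 9.** *For $\Delta>\xi$ there is no $\Delta$-valid word.*

*Proof.* Suppose that there is one. The handles of the initial table are covering by Lemma 6, since $\eta(0)=-\xi<0$.

Consider a stage whose table handles are covering. By test 2 and Lemma 5, we have $\eta=\eta(w)<1/30$, all walks of the grid have type $w$, and $\bar w=w$ in every excuse. By Lemma 7, the node handles of some block cover $n>1/(60\eta)$ names. By test 4 and Lemma 5, the certificate in this block is genuine.

Suppose that this block is an excuse. Since test 5 does not accept, each of the $n$ names is the decoding of a listed value. So $n'\ge n$, and the certificate gives $\eta<1/(60n')\le1/(60n)$. This contradicts $n>1/(60\eta)$.

The block is therefore a report, all of whose walks have a type $w'$ with $\eta(w')<0$. If the stage is not final, Lemma 6 shows that the table handles of the next stage are covering.

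By induction, the final stage contains a closed walk whose type has length $q'$ and $p'$ ones, with $p'/q'<\xi$. Its sizes sum to $p'$, so one of them is at most $p'/q'<\Delta$. Then the size test accepts, a contradiction. ∎

**Lemma 10.** *If $d$ is large enough, a $\Delta$-valid word exists for every $\Delta<\xi$.*

*Proof.* Let $p_j/q_j$ be the convergents of $\xi$. We use the following standard facts [Khi64].

- We have $p_0/q_0=0/1$, and $30\le q_1<q_2<\cdots$.
- The number $\eta_j=p_j-q_j\xi$ is negative for even $j$ and positive for odd $j$.
- We have $|\eta_j|<1/q_{j+1}$.

Let $w^{(j)}$ be the word of length $q_j$ whose $k$-th bit is $\lfloor kp_j/q_j\rfloor-\lfloor(k-1)p_j/q_j\rfloor$. Then $\eta(w^{(j)})=\eta_j$. A walk of this type stays within $2$ of its start if its sizes are all $\xi$, or all $p_j/q_j$. So all values below lie in $[-10,10]$.

Choose $d$ so that, for every integer $x\ge15$, the configurations of the three machines on inputs of length at most $60x$ fit in rows of length $x^d$. This choice does not depend on $\Delta$.

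Choose $s\ge1$ with $p_{2s}/q_{2s}>\Delta$, and use $s$ stages. Regard the initial table as stage $0$. Every table in stage $i$ consists of exact walks of type $w^{(2i)}$, and divides $[1,2]$ into $\lfloor q_{2i+1}/2\rfloor$ equal parts.

Consider stage $i\ge1$. By Lemma 6, the handles from the preceding stage are exact on a common set of $m=\lfloor q_{2i-1}/2\rfloor\ge15$ values. Take $w=w^{(2i-1)}$, which belongs to $K_1$ and has length at most $3m$. Write a genuine certificate for it, a grid of exact walks of type $w$, and the nodes given by Lemma 8.

Consider a block whose node handles are exact on a set $Y$ of $n$ values.

- If $\eta_{2i-1}<1/(60n)$, write a genuine excuse for $w\#1^n$ that lists $Y$.
- Otherwise write a genuine report with $w'=w^{(2i)}$. In this case $q_{2i}<1/\eta_{2i-1}\le60n$. In the final stage, give the closed walk the constant size $p_{2s}/q_{2s}$.

In both cases the input has length at most $60mn$. There are $m^d$ short addresses and $(mn)^d$ long ones, so all rows can be addressed as in Lemma 5(2). Thus tests 2 and 4 do not accept.

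Test 1 does not accept because all sizes exceed $\Delta$. Test 3 does not accept by Lemma 8. Test 5 does not accept because, for each handle, $\mathsf{isnot}$ fails on some element of $Y$. ∎

**Theorem 2.** *A real $v\ge0$ equals $R_{\max}(A,B)$ for some timed automata $A,B$ with rational constants and bounded clocks if and only if $v$ has an ESPACE cut.*

*Proof.* Necessity is part of Theorem 1, and rational $v$ were handled in Section 2. For irrational $v$, choose a rational $\lambda>0$ with $12<\lambda v<12+1/60$. Then $\xi=2(\lambda v-12)$ is irrational, lies in $(0,1/30)$, and has an ESPACE cut. By Lemmas 9, 10 and 3, $\lambda v$ is a maximal refinement distance. Divide all constants by $\lambda$. ∎

**Corollary 1.** *The number $\pi$ and every nonnegative real algebraic number are maximal refinement distances.*

*Proof.* Let $v$ be such a number, and assume it is irrational. Its digits are computable in polynomial time. By the theorems of Liouville and Mahler [Mah53], $|v-p/q|\ge(2q)^{-C}$ for a constant $C$. So $O(\log q)$ digits decide whether $p/q<v$. ∎

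## 5 Finiteness, and the Eventual and Average Distances

In this section we use the counter of Example 2.

**Counter Machines.** A machine has a finite control graph and finitely many counters, initially zero. A transition tests some counters for zero, and then adds $-1$, $0$ or $1$ to each counter. An *error* on an initial path of the control graph is a decrement of a zero counter, or a zero test of a positive counter. A path without errors is a *computation*.

An *accusation* against a path selects a counter and one occurrence of a transition. It has an integer *tally*, which is accumulated along the path. There are two kinds.

- The transition decrements the counter. The tally is the sum of the earlier updates of that counter.
- The transition tests the counter for zero. The tally is minus the sum of its earlier updates, with one or more increments omitted at the accuser's choice.

A finite automaton can guess an accusation and output the successive changes of its tally.

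**Lemma 11.** *Every accusation against a computation has tally at least $1$. If a path has an error among its first $T$ transitions, then some accusation has tally $0$, with all partial tallies in $[-T,T]$.*

*Proof.* On a computation, a tally of the first kind is a positive counter value, and a tally of the second kind is the number of omitted increments. Otherwise accuse the first error. If it is a decrement, the tally is $0$. If it is a zero test at value $c\ge1$, omit $c$ increments. ∎

### 5.1 Finiteness

**Theorem 3.** *For each of the three refinement distances, it is undecidable whether the distance between two fixed-delay automata is finite.*

*Proof.* Let $M$ be a deterministic counter machine with an accepting and a rejecting halting state. The automaton $A$ shows one transition of $M$ every $2$ time units. It proceeds in *rounds*, each of which follows an arbitrary initial path of the control graph. A round is complete when it reaches the accepting state, and the next round then begins. At any point $A$ may show `quit` forever.

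The automaton $B$ shows the same observations, but must make one accusation in every complete round. Each of its delays is $2$ plus the current change of the tally.

If $M$ accepts, let $A$ repeat the accepting computation forever. By Lemma 11, $B$ falls behind by at least one more time unit in every round. All three distances are infinite.

If $M$ rejects after $T$ steps, every complete round has an error among its first $T$ transitions. Let $B$ make the accusation of Lemma 11 in each complete round, and none in an incomplete round. All three distances are at most $T$.

The machines that accept and the machines that reject are recursively inseparable, so finiteness is undecidable. ∎

Keeping only the finite traces that consist of complete rounds gives the same result for the maximal distance on finite words, which is the problem of [Ros19].

### 5.2 The Values

We use the following fact [HPS83]. For every $\Sigma^1_1$ set $X$ of pairs of natural numbers there is a nondeterministic counter machine with a distinguished state, such that $(p,q)\in X$ if and only if some computation on input $(p,q)$ visits that state infinitely often. We call such computations *recurrent*. In particular, the existence of a recurrent computation is $\Sigma^1_1$-hard.

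**Theorem 4.** *For a real $v\ge0$, and timed automata with rational constants and bounded clocks, the following are equivalent:*

1. *$v$ is a value of $R_{\rm ev}$;*
2. *$v$ is a value of $R_{\rm avg}$;*
3. *$v$ has a $\Sigma^1_1$ cut.*

*Moreover, for fixed-delay automata it is $\Sigma^1_1$-hard to distinguish $R_{\rm ev}=R_{\rm avg}=2$ from $R_{\rm ev}=R_{\rm avg}=0$.*

*Proof.* By Lemma 2, each of 1 and 2 implies 3. For the converse, the case $v=0$ is trivial. Otherwise we may scale so that $v=2+\xi/2$ with $0<\xi<1$. The set $X=\{(p,q):0<p/q<\xi\}$ is $\Sigma^1_1$.

*The machine.* Let $M$ first guess $0<p<q$, and then run two tasks in lockstep. The first is the machine for $X$ on input $(p,q)$. The second outputs one bit $w_k$ per transition, in consecutive *periods* of $p$ ones and $q-p$ zeros, in any order. It does this by moving $p$ and $q-p$ units back and forth between two pairs of counters, with zero tests when a new period begins. While guessing, $M$ outputs zeros. The recurrent computations of $M$ have $p/q<\xi$, and every such fraction occurs, with every order of the bits.

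*The implementation.* The automaton $A$ shows an arbitrary initial path of the control graph of $M$, and may switch to `quit` forever. It takes two steps per transition, and offsets are again measured from the times $50i$. The two steps of the $k$-th transition have offsets $x_{k-1}$ and $x_k$.

For the eventual distance, each $x_k\in[0,1]$ is arbitrary, except that $x_k=0$ at the boundaries of periods. For the average distance, all $x_k$ are $0$. Steps showing `quit` have offset $0$.

*The specification.* The automaton $B$ chooses one of three modes.

(a) It makes an accusation. With current tally $\tau$, its two offsets are $10\tau-5$ and $10\tau+5$. Once the accusation is complete, it uses offset $10\tau$ forever. It produces these offsets by adjusting its delays, without storing $\tau$.

(b) It uses offsets $-5$ and $5$ for as long as it likes. It then uses offset $0$ forever, and can no longer show the distinguished state.

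(c) For the average distance, it uses offset $2+w_k/2$ in both steps. For the eventual distance, it selects one transition in each period, and uses there any offsets $o,o'\in[-4,4]$ with $o'-o+w_k\le-4$. Elsewhere it uses offset $0$.

*The distance.* Suppose that the path is not a recurrent computation. Then mode (a) or mode (b) eventually keeps offset $0$, and gives distance at most $1$.

Suppose that it is a recurrent computation. If mode (a) or (b) stays in its first phase forever, the two mismatches of each transition sum to at least $9$. A completed accusation has $\tau\ge1$, and leaves a mismatch of at least $9$. The second phase of mode (b) cannot match the observations. So these modes give distance at least $4$, and it remains to evaluate mode (c).

For the average distance, mode (c) gives exactly $2+p/(2q)$.

For the eventual distance, put $g_k=x_k-x_{k-1}+w_k$. At a selected transition the two mismatches sum to at least $4+g_k$. Both equal $2+g_k/2$ for the offsets
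$$o=x_{k-1}+2+g_k/2,\qquad o'=x_k-2-g_k/2.$$
The $g_k$ of a period sum to $p$, so one of them is at most $p/q$. The distance of the trace from $B$ is thus at most $2+p/(2q)$. Equality holds when, counting from the first period, $x_k$ is the fractional part of $kp/q$ and $w_k=\lfloor kp/q\rfloor-\lfloor(k-1)p/q\rfloor$, because then every $g_k$ equals $p/q$.

In both cases, the supremum over the traces of $A$ is $2+\xi/2$.

For the last assertion, take an arbitrary machine $M$ with a distinguished state. Let all $x_k$ be $0$, and let mode (c) use the constant offset $2$. Both automata are then fixed-delay automata. By the analysis above, both distances are $2$ if $M$ has a recurrent computation, and $0$ otherwise. ∎

For example, the real whose binary digits list the halting Turing machines is an eventual maximal distance and an average distance. So is the real whose digits list the true sentences of first-order arithmetic.

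## 6 Concluding Remarks

We have characterized the finite values of the three refinement distances of [CP13] on timed automata with rational constants and bounded clocks. A finite maximal distance can be approximated directly, by Theorem 1, and the space bound of that algorithm is the only restriction on its value. The eventual maximal and average distances admit no approximation algorithm, so a conservative substitute such as simulation is unavoidable for them.

In Theorem 2 the number of clocks grows with the exponent in the space bound for the cut. It remains open which values occur for a given number of clocks.
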